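# Online Influence Maximization With a Fixed Budget of Costly Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—In online influence maximization with costly edge-level feedback, the set of influenced nodes is revealed for free, while each edge outcome must be bought. The known algorithms buy more outcomes as the horizon $T$ grows. We ask what can be achieved with a number of purchases that does not depend on $T$. For networks with $m$ edges and every $\gamma\ge2$, we prove that $\tilde O(m^\gamma)$ purchases give regret $\mathrm{poly}(n)\,T^{1/2+1/(2\gamma)}$, where $n$ is the number of nodes, and that no smaller exponent of $T$ is possible with a polynomial coefficient. In particular, order $m^3$ purchases are necessary and sufficient for the familiar $T^{2/3}$ rate, and no fixed polynomial budget gives $\sqrt T$. When the influence probabilities are $\theta$-Hölder functions of a $d$-dimensional context, we show that a fixed polynomial budget does attain the rate $T^{(\theta+d)/(2\theta+d)}$ of learning with free observations.**

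***Index Terms*—Influence maximization, costly observations, combinatorial bandits, contextual bandits, regret bounds.**

## I. Introduction

A firm that runs repeated viral marketing campaigns learns from its sales records who adopted each product. To learn who persuaded whom, it has to pay for a survey. Sarıtaç, Karakurt and Tekin [1] formalized this situation as *costly edge-level feedback*. Without contexts, their algorithm buys order $mT^{2/3}$ edge outcomes and has regret of order $T^{2/3}$. Thus, the surveys never stop.

Suppose instead that the firm has a fixed survey budget. It could ignore the network and treat the $\binom nk$ seed sets of size $k$ as unrelated arms. This requires no survey and gives regret $O(n\sqrt{\binom nkT})$, which is exponential in $k$. The purpose of paying is therefore to make the regret polynomial in the size of the network. This leads to our question: *which exponent of $T$ can a given budget buy, if the rest of the regret bound is to be polynomial?*

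The answer is a continuous tradeoff. Purchased outcomes locate the influence probabilities roughly. Near that rough estimate, the influence spread is close to a low-degree polynomial, which can be learned from free feedback. A larger budget lowers the degree that is needed. We show that this tradeoff is optimal even for a learner that uses the identities of the influenced nodes and decides what to buy after seeing them.

Our contributions are the following. Here $c$ is the price of an observation, and $\tilde O$ hides powers of $\gamma k\log n$.

- For $\gamma\ge2$, we give an algorithm that makes $\tilde O(m^\gamma)$ purchases, all at the start, and has regret $\tilde O((c+n)m^\gamma+nT^{1/2+1/(2\gamma)})$ on every network.
- We construct networks on which every learner with $m^\gamma$ purchases has regret at least $m^{-3}T^{1/2+1/(2\gamma)}$ at the horizon $T=\lfloor m^{\gamma k}\rfloor$. Hence, the exponent is optimal.
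- For Hölder contexts, we improve the regret order $T^{(2\theta+d)/(3\theta+d)}$ of [1] to $T^{(\theta+d)/(2\theta+d)}$, with a polynomial number of purchases that does not depend on $T$.

These results concern information. Unlike the algorithms of [1], our learners are not computationally efficient.

Section II reviews earlier work and Section III describes the model. Section IV gives the inequality behind our algorithm. Section V establishes the tradeoff, Section VI treats contexts, and Section VII concludes.

## II. Related Work

### A. Influence Maximization

The offline problem is due to [2]. With free edge outcomes, $\mathrm{poly}(n)\sqrt T$ regret is attainable up to logarithms [3]–[5]. Node-level feedback was proposed in [6]. For this feedback, [7] proves a $\tilde O(\sqrt T)$ bound, but it uses activation times and assumes that each node can resist all of its parents. Neither is available in our setting. Learning from final sets alone is studied in [8], with guarantees for trees. Query costs for one-shot approximate seeding are studied in [9].

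The closest work is [1]. Its $\Omega(T^{2/3})$ lower bound assumes that node observations are also costly, so it does not apply when the influenced set is free. Table I compares the settings.

**TABLE I. Context-free regret bounds polynomial in the network size**

| | This work | [1] | [3]–[5] | [7] |
|---|---|---|---|---|
| Free feedback | Final set | Final set | Edge outcomes | Activation times |
| Purchases | $\tilde O(m^\gamma)$ | $O(mT^{2/3})$ | None | None |
| Exponent of $T$ | $\frac12+\frac1{2\gamma}$ | $\frac23$ | $\frac12$ | $\frac12$, under an assumption |

### B. Multi-Armed Bandits

Bandits in which all observations are paid for were introduced in [10]. In adversarial combinatorial bandits, the degree of the reward function governs the regret [11]. The lower bound of [11] hides an action whose proper subsets reveal nothing. We use the same principle, but must realize it with fixed, independent edges and a visible final set.

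Our algorithm follows the classical idea of expanding around a pilot estimate, and uses phased elimination as in [12]. There, the error of a linear model is amplified by the square root of its dimension. We avoid this loss through an inequality in the spirit of reverse hypercontractivity [13]. The contextual result uses the information-theoretic analysis of Thompson sampling [14], its quantized and chained forms [15], [16], and minimax duality as in [17].

## III. Problem Description

### A. Definition of the Influence

The learner knows a directed graph $G(V,E)$ with $n$ nodes and $m\ge2$ edges, and the horizon $T$. It does not know the influence probabilities $p\in[0,1]^E$. The action set $\mathcal M$ consists of the $K=\binom nk$ sets of $k$ nodes, where $1\le k<n$.

In epoch $t$, the learner selects $S_t\in\mathcal M$. Each edge $e$ is independently *live* with probability $p_e$, and *dead* otherwise. The nodes reachable from $S_t$ along live edges become active. The learner sees this final set, without activation times. It may then buy, one at a time, the outcomes of edges whose tails are active.

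Let $\sigma(p,S)$ be the expected number of active nodes outside $S$, and let $f_S(p):=\sigma(p,S)/n$. Then $f_S$ is a known multilinear polynomial with values in $[0,1]$ on $[0,1]^E$. We write $Y_t\in[0,1]$ for the number of active nodes outside $S_t$, divided by $n$.

### B. Definition of the Regret and the Budget

Let $B_t$ be the number of purchases in epoch $t$. The regret is

$$R(T):=\sum_{t=1}^T\Big(\max_{S\in\mathcal M}\sigma(p,S)-\sigma(p,S_t)\Big)+c\sum_{t=1}^TB_t .$$

This is the $(1,1)$-regret of [1]. It bounds their $(\alpha,\beta)$-regret from above.

*Definition 1:* A pair $(\gamma,\rho)$ is *attainable* if there are a learner, a constant $a$ and a function $\phi$ such that, for all $G,k,T,p$, the learner makes at most $\phi(k)m^\gamma\log^an$ purchases and, with $c=0$, satisfies $\mathbb E[R(T)]\le\phi(k)n^aT^\rho$.

## IV. Certified Approximation

For $J\subseteq E$, write $v^J:=\prod_{e\in J}v_e$, and let $\partial_J$ be the mixed partial derivative in the coordinates of $J$. For a multilinear polynomial $g$, a point $y$ and a positive vector $v$, define

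$$\|g\|_{y,v}^2:=\sum_{J\subseteq E}v^J(\partial_Jg(y))^2 .$$

The next theorem bounds $g$ at the unknown point $p$ by a quantity computed from an estimate of $p$. Its constants depend on neither the degree of $g$ nor the number of edges.

*Theorem 1:* Let $\hat p$ have independent coordinates, mean $p$, and $\mathbb E(\hat p_e-p_e)^6\le(v_e/20)^3$ for all $e$. Then, for every multilinear $g$,

$$\Pr\big(g(p)^2>2\|g\|_{\hat p,v}^2\big)\le1/2 .$$

*Proof:* See Appendix A. ■

## V. Pay Ahead, Certify and Eliminate (PACE)

Fix $\gamma\ge2$ and set

$$A:=m^{\gamma-1},\qquad M:=\lceil210A\rceil,\qquad\Lambda:=\lceil\gamma\log_2(2K)\rceil,\qquad H:=24\Lambda,$$

$$r:=\Big\lfloor\frac{\log T}{\gamma\log m}\Big\rfloor,\qquad\Gamma:=\sum_{j=0}^r\binom mj .$$

A *batch* consists of $M$ independent outcomes of every edge. PACE collects its batches at one outcome per epoch, by seeding the tail of the edge in question.

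Afterwards, it fits the degree-$r$ Taylor model to the free observations $Y_t$. The residual of this fit is small on average over the actions, but it may be large for the best one. PACE therefore uses Theorem 1 to certify at least half of the actions, and refits on the others.

**Algorithm 1: PACE** (stopped at epoch $T$).

1. If $T\ge K^\gamma$, buy nothing and run the $K$-armed algorithm of [18] on the rewards $Y_t$. Otherwise, buy $\Lambda^2(2H+1)$ batches, set $\mathcal A=\mathcal M$, and continue.
2. In phase $i=1,2,\ldots$, set $U=\mathcal A$ and repeat the following *round* until $U$ is empty.
   - Take $2H+1$ unused batches. Let $\tilde p$ be the mean of the first, $\bar p$ the pooled mean of the next $H$, and $\hat p^1,\ldots,\hat p^H$ the means of the others. Set $v_e=100(\min\{\bar p_e,1-\bar p_e\}/M+M^{-2})$.
   - Let $\Pi$ be the orthogonal projection of $\mathbb R^U$ onto the span of the vectors $(\partial_Jf_S(\tilde p))_{S\in U}$, $|J|\le r$. Set $g_S=f_S-\sum_{S'\in U}\Pi_{SS'}f_{S'}$ and $w_S^2=2\sum_{j=1}^H\|g_S\|_{\hat p^j,v}^2$.
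   - *Accept* $S\in U$ if $\Pi_{SS}\le4\Gamma/|U|$ and $w_S^2$ is at most four times its average over $U$.
   - Play $H$ blocks of $16\Gamma4^i$ independent uniform actions from $U$. For each accepted $S$, let $\hat f_S$ be a median of the block means of $|U|\Pi_{SS_t}Y_t$. Record the interval $\hat f_S\pm(2^{-i}+w_S)$. Then remove the accepted actions from $U$.
3. At the end of each phase, delete from $\mathcal A$ every action whose interval lies entirely below another interval of that phase.

### A. Upper Bound on the Regret

*Theorem 2:* For every $\gamma\ge2$, PACE makes at most $N=O(\Lambda^3m^\gamma)$ purchases, and

$$\mathbb E[R(T)]\le(c+n)N+O\big(n\Lambda^{3/2}\,T^{\frac12+\frac1{2\gamma}}\big).$$

The implied constants are absolute.

*Proof:* See Appendix B. ■

*Remark 1:* The choice $\gamma=3$ gives regret $\tilde O((c+n)m^3+nT^{2/3})$, whereas the analysis of [1] gives $O(m^2n(c+1)^{1/3}T^{2/3})$. If the budget may grow, the choice $m^\gamma=T^{1/j}$ gives $\tilde O((c+n)T^{1/j}+nm^{j/2}\sqrt T)$ whenever $T\ge m^{2j}$.

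### B. Lower Bound on the Regret

*Theorem 3:* Fix $\gamma\ge1$ and $k\ge2$. There are networks with $n\le m$ and $m$ arbitrarily large for which the following holds at $T=\lfloor m^{\gamma k}\rfloor$. If a learner makes at most $m^\gamma$ purchases in expectation for every $p$, then for some $p$, even with $c=0$,

$$\mathbb E[R(T)]\ge m^{-3}\,T^{\frac12+\frac1{2\gamma}} .$$

*Proof:* See Appendix C. ■

The main difficulty is that the learner may seed any node, so it can probe the inside of any construction. We build subnetworks whose unknown parameter has an effect when the whole subnetwork is active, but almost none under any $k$ seeds placed inside it.

*Corollary 1:* For $\gamma\ge2$, the pair $(\gamma,\rho)$ is attainable if and only if $\rho\ge\frac12+\frac1{2\gamma}$.

*Proof:* Sufficiency follows from Theorem 2. Suppose that a smaller $\rho$ is attainable with constant $a$. Choose $\gamma'>\gamma$ with $\Delta:=\frac12+\frac1{2\gamma'}-\rho>0$, and then $k\ge2$ with $\gamma'k\Delta>a+3$. On large networks with $n\le m$, the learner makes at most $m^{\gamma'}$ purchases. Theorem 3 gives $T^\Delta\le\phi(k)m^{a+3}$ at $T=\lfloor m^{\gamma'k}\rfloor$, which fails for large $m$. ■

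## VI. Extension to Contexts

Now let a context $x_t\in[0,1]^d$ be revealed before epoch $t$. The context sequence is arbitrary but fixed in advance. The probabilities in epoch $t$ are $p^{x_t}$, and they replace $p$ in the $t$th term of the regret. We use the smoothness assumption of [1].

*Assumption 1:* There are known $L>0$ and $0<\theta\le1$ such that $|p_e^x-p_e^{x'}|\le L\|x-x'\|^\theta$ for all $e,x,x'$.

*Theorem 4:* Under Assumption 1, for every $T$ there is a learner that makes at most $N=O(m^{5+4\theta/d+d/\theta}\log K)$ purchases and satisfies

$$\mathbb E[R(T)]=O\Big((c+n)N+nm\sqrt{\log m}\;T^{\frac{\theta+d}{2\theta+d}}\Big)$$

for every context sequence. The implied constants depend only on $L,\theta,d$.

*Proof:* See Appendix D. ■

This order in $T$ is the minimax order for Hölder contextual bandits with free feedback and no margin condition [19]. A fixed budget suffices because the high-degree Taylor coefficients, although numerous, vary slowly with the context and can be learned on coarse partitions. Applying Theorem 3 to a constant context shows that the exponent of $m$ in the budget cannot be smaller than $1+2\theta/d$.

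## VII. Conclusion

We showed that a fixed budget of $m^\gamma$ edge observations buys the regret exponent $\frac12+\frac1{2\gamma}$ for every $\gamma\ge2$, and that a fixed budget attains the nonparametric rate when contexts are present. For $1<\gamma<2$, our lower bound holds, but we have no matching algorithm. The exact budget in the contextual problem is also open. Finally, the lower bound concerns the exact optimum, uses edges of probability one, and takes effect only on very large networks.

## Appendix A: Proof of Theorem 1

Let $\alpha\ne0$ and $\beta$ be Euclidean vectors, and let $\Delta$ be a centered real variable with $\mathbb E\Delta^6\le(v/20)^3$. We first show that

$$Q:=|\alpha+\Delta\beta|^2+v|\beta|^2\quad\text{satisfies}\quad\mathbb E[1/Q]\le1/|\alpha|^2.\tag{1}$$

Scale so that $|\alpha|=1$, and put $b=v|\beta|^2$ and $u=\Delta^2/v$. If $b\ge1$, then $Q\ge1$, so assume $b<1$. By Cauchy–Schwarz,

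$$1\le(|\alpha+\Delta\beta|+|\Delta||\beta|)^2\le(1+u)Q .$$

Write $Q=1+b+y$, where $y=2\Delta\langle\alpha,\beta\rangle+ub$. Then $\mathbb Ey\ge0$ and $y^2\le b(8u+2u^2)$. The identity

$$\frac1Q=\frac1{1+b}-\frac y{(1+b)^2}+\frac{y^2}{(1+b)^2Q}$$

gives $\mathbb E[1/Q]\le1-b/2+b\,\mathbb E[8u+10u^2+2u^3]$. Since $\mathbb Eu^j\le20^{-j}$ for $j\le3$, the last expectation is below $1/2$. This proves (1).

The theorem is trivial if $g(p)=0$. Otherwise, number the edges and define

$$Q_j:=\sum_{J\subseteq\{1,\ldots,j\}}v^J\big(\partial_Jg(\hat p_1,\ldots,\hat p_j,p_{j+1},\ldots,p_m)\big)^2 .$$

By multilinearity, $Q_j=|\alpha+(\hat p_j-p_j)\beta|^2+v_j|\beta|^2$, where $\alpha,\beta$ depend only on $\hat p_1,\ldots,\hat p_{j-1}$ and $|\alpha|^2=Q_{j-1}$. Applying (1) $m$ times gives $\mathbb E[Q_0/Q_m]\le1$. Since $Q_0=g(p)^2$ and $Q_m=\|g\|^2_{\hat p,v}$, Markov's inequality finishes the proof. ■

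## Appendix B: Proof of Theorem 2

The algorithm of [18] has regret $O(\sqrt{KT})$ for rewards in $[0,1]$. This settles the case $T\ge K^\gamma$, so assume $T<K^\gamma\le2^\Lambda$.

The trace of $\Pi$ is at most $\Gamma$. By Markov's inequality, each round accepts at least half of $U$, so a phase has at most $\Lambda$ rounds. Phase $i$ lasts at least $4^i$ epochs, so at most $\Lambda$ phases begin. Hence, the batches suffice. They contain $N=\Lambda^2(2H+1)mM$ outcomes, and buying them adds at most $(c+n)N$ to the regret.

The next two lemmas concern one round, conditionally on the earlier rounds. Let $u_e=\min\{p_e,1-p_e\}$ and $\tau_e=u_e/M+M^{-2}$.

*Lemma 1:* With probability at least $1-(2m+2K)e^{-H/8}$, the interval of every accepted $S$ contains $f_S(p)$.

*Proof:* The central moments of a Bernoulli$(p_e)$ variable of orders two to six are at most $u_e$ in absolute value. Expanding the sixth power gives

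$$\mathbb E(\hat p^j_e-p_e)^6\le M^{-6}\big(Mu_e+25(Mu_e)^2+15(Mu_e)^3\big)\le(2.5\tau_e)^3 .$$

Thus, Theorem 1 applies if $v_e\ge50\tau_e$ for all $e$. This inequality is automatic when $u_e\le1/M$. Otherwise, it can fail only if $\bar p_e<p_e/2$ or $1-\bar p_e<(1-p_e)/2$. By the Chernoff bound, this has probability at most $2e^{-H/8}$.

Condition on $\tilde p$ and on such a $v$. Theorem 1 and independence give $\Pr(|g_S(p)|>w_S)\le2^{-H}$ for each $S\in U$.

For accepted $S$, the variable $|U|\Pi_{SS_t}Y_t$ has mean $f_S(p)-g_S(p)$. Its second moment is at most $|U|\sum_{S'}\Pi_{SS'}^2=|U|\Pi_{SS}\le4\Gamma$. By Chebyshev's inequality, a block mean errs by more than $2^{-i}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-H/8}$. A union bound completes the proof. ■

*Lemma 2:* For a fixed $S$, let $h_S(y):=\sum_{|J|>r}\partial_Jf_S(\tilde p)(y-\tilde p)^J$. Then $\mathbb E\|h_S\|^2_{\hat p^j,v}\le6A^{-r-1}$.

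*Proof:* Let $y_e=\hat p^j_e+\xi_e\sqrt{v_e}$, where the $\xi_e$ are independent uniform signs. Then $\|h_S\|^2_{\hat p^j,v}=\mathbb E_\xi h_S(y)^2$. For complex $z$, write $F(z)=f_S(\tilde p+z(y-\tilde p))=\sum_lF_lz^l$. Since $h_S(y)=\sum_{l>r}F_l$, Cauchy–Schwarz and Parseval's identity give

$$h_S(y)^2\le2A^{-r-1}\sum_lA^lF_l^2=2A^{-r-1}\operatorname*{avg}_{|z|^2=A}|F(z)|^2 .\tag{2}$$

Fix $z$ on this circle. The point $\tilde p+z(y-\tilde p)$ has mean $p$ and independent coordinates. We have $\mathbb Ev_e\le100\tau_e$ and $|1-z|^2\le4A$. Moreover, $M\ge210A\ge210m$ because $\gamma\ge2$. Hence, the coordinate variances satisfy

$$\omega_e\le105A\tau_e\le\frac{u_e}2+\frac1{2M}\le p_e(1-p_e)+\frac1{4m}.$$

Expanding around $p$ gives $\mathbb E|F(z)|^2=\sum_J\omega^J(\partial_Jf_S(p))^2$. For an affine function $\varphi$ of one variable,

$$\varphi(p_e)^2+\omega_e(\varphi(1)-\varphi(0))^2\le\Big(p_e+\frac1{2m}\Big)\varphi(1)^2+\Big(1-p_e+\frac1{2m}\Big)\varphi(0)^2 .$$

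Inequalities between positive semidefinite forms are preserved by tensor products. Since $|f_S|\le1$ on $\{0,1\}^E$, we obtain $\mathbb E|F(z)|^2\le(1+1/m)^m<3$. The lemma follows from (2). ■

Since $2m+2K\le4K^2\le2^\Lambda$, Lemma 1 shows that all intervals are valid except with probability $\Lambda^22^\Lambda e^{-3\Lambda}\le1/T$.

At every point, the vector $(f_S-h_S)_{S\in U}$ lies in the range of $\Pi$. Therefore $g=(I-\Pi)h$, and the same holds for all partial derivatives. It follows that $\sum_S\|g_S\|^2_{\hat p^j,v}\le\sum_S\|h_S\|^2_{\hat p^j,v}$. Let $W$ be the largest $w_S$ of an accepted action in any round. The acceptance rule and Lemma 2 give

$$\mathbb EW^2\le48\Lambda^2HA^{-r-1}.$$

When all intervals are valid, an optimal action is never deleted, and every action played in phase $i$ has normalized gap at most $4(2^{-(i-1)}+W)$. Thus, the expected regret after the purchases, divided by $n$, is at most

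$$1+8\sum_{i\ge1}2^{-i}\min\{T,16\Lambda H\Gamma4^i\}+4T\,\mathbb EW=O\big(\Lambda\sqrt{\Gamma T}+\Lambda^{3/2}TA^{-(r+1)/2}\big).$$

The choice of $r$ gives $\Gamma\le2m^r\le2T^{1/\gamma}$ and $A^{r+1}\ge T^{1-1/\gamma}$. ■

## Appendix C: Proof of Theorem 3

Notation is local to this appendix. An edge of probability one is called *sure*. For node weights $\lambda$, we write $\lambda(R)=\sum_{u\in R}\lambda_u$. For bits $y_i$, let $\mathrm{OR}_J=1-\prod_{i\in J}(1-y_i)$.

Every function on $\{0,1\}^I$ that vanishes at $0$ is a linear combination of the $\mathrm{OR}_J$, $\emptyset\ne J\subseteq I$. The coefficients are at most $2^{|I|}$ times its supremum norm. This follows by expanding the function in the variables $1-y_i$.

### First Step: A Subnetwork That Resists Probing

*Lemma 3:* Let $\ell\ge1$ and $s>k$ be integers, and let $0<\beta\le1/s$. There is a network $D$, called a *cell*, with $O(s)$ nodes and edges and fixed edge probabilities, together with weights $\lambda_u\ge0$ of total $O(\beta)$, that has the following property. For every $\omega\in[-1,1]$, there are weights $\delta_u$ with $\delta(D)=\omega\beta$ and $|\delta_u|=O(|\omega|)\lambda_u$ such that

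$$\Psi(S):=\mathbb E\big[e^{-\lambda(R)}(e^{\delta(R)}-1)\big]=O(s^{-\ell})$$

for every set $S$ of at most $k$ seeds, where $R$ is the final set. The constants depend only on $k$ and $\ell$.

*Proof:* We build $D$ in stages $j=1,\ldots,\ell$. The nodes are divided into $O(1)$ *blocks*, on each of which $\lambda$ and $\delta$ are constant. A block is a single node or a *cloud* of $s$ nodes. The nodes of a cloud have the same parents, joined to them by sure edges. Thus, the number of active nodes in a block lies in $\{0,\ldots,k\}\cup\{s\}$. Let $X$ be the vector of these counts.

At stage $j$, we maintain a function $F$ such that

$$F(0)=0,\qquad\|F\|_\infty=O(|\omega|\beta s^{-j}),\qquad\Psi(S)=\mathbb EF(X)\ \text{ for all }|S|\le k.\tag{3}$$

We set $F=0$ on count vectors that cannot occur. Stage 1 is a single cloud without parents, with $\lambda_u=\beta/s$ and $\delta_u=\omega\beta/s$. Its count is at most $k$, so (3) holds with $F$ equal to the integrand of $\Psi$.

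To pass to stage $j+1$, attach to each block $H_0=(k+1)(k+2)$ new nodes of weight zero, called *sensors*. Each sensor is a new block, and receives an edge of probability $1/2$ from every node of the old block. If the old block has count $t$, its unseeded sensors are independently active with probability $\pi_t=1-2^{-t}$.

Consider the $k+2$ points $\pi_0,\ldots,\pi_k,\pi_s$. For the first cloud, replace $\pi_s$ by $1$. For each possible count $t$, Hermite interpolation gives a polynomial $P_t$ of degree less than $H_0$ that equals $1$ at $\pi_t$, equals $0$ at the other points, and has vanishing derivatives of orders $1,\ldots,k$ at all of them. The points are $2^{-k-1}$-separated, so the coefficients are $O(1)$.

Let $\chi_t$ be the symmetric multilinear polynomial in $H_0$ variables with $\chi_t(\pi,\ldots,\pi)=P_t(\pi)$. On the diagonal, its mixed partial derivatives of order $i$ are multiples of $P_t^{(i)}(\pi)$. Hence, at an interpolation point, changing at most $k$ arguments to $1$ does not change its value.

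Let $Y$ be the vector of sensor states, and $Y_b$ its part attached to block $b$. Define

$$\hat F(Y):=\sum_xF(x)\prod_b\chi_{x_b}(Y_b).$$

Then $\mathbb E[\hat F(Y)\mid X]=F(X)$, *whichever $k$ or fewer sensors are seeded*. Also, $\|\hat F\|_\infty=O(\|F\|_\infty)$ and $\hat F(0)=0$. The choice made for the first cloud gives $\hat F(1,\ldots,1)=0$.

Write $-\hat F=\sum_Ja_J\mathrm{OR}_J$, so that $\sum_Ja_J=0$. For every nonempty set $J$ of new sensors, add a cloud with parents $J$ and weights $\lambda_u=\beta s^{-j-1}$, $\delta_u=a_J/s$. The total of $\delta$ is unchanged, and $|\delta_u|=O(|\omega|)\lambda_u$. Neither the network nor $\lambda$ depends on $\omega$.

Let $l,w$ be the active $\lambda$- and $\delta$-weights in the old part, and $l',w'$ those in the new part. Then $l=O(\beta)$, $w=O(|\omega|\beta)$ and $l'=O(\beta s^{-j})$. At most $k$ new cloud nodes are seeded, so

$$w'=-\hat F(Y)+O(|\omega|\beta s^{-j-1}).$$

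Define the new function by

$$F':=e^{-l-l'}(e^{w+w'}-1)-e^{-l}(e^w-1)+\hat F(Y).$$

No new edge enters the old part. By (3), the last two terms therefore cancel in expectation, and $\mathbb EF'$ is the new $\Psi(S)$. Moreover, $F'(0)=0$ and

$$\begin{aligned}F'&=e^{-l}(e^{-l'}-1)(e^w-1)+e^{w-l-l'}(e^{w'}-1)+\hat F(Y)\\&=O(|\omega|\beta^2s^{-j})+w'+\hat F(Y)=O(|\omega|\beta s^{-j-1}),\end{aligned}$$

where we used $\beta\le1/s$. This proves (3) at stage $j+1$. Each stage adds $O(s)$ nodes and edges. ■

### Second Step: The Influence Graph

Let $g=2^h$ be large, $s=\lceil g^{1/k}\rceil$, $\beta=1/g$ and $\ell=\lceil\gamma k(k+1)\rceil$. From now on, constants depend only on $k$ and $\gamma$. Edges are sure unless stated otherwise. The graph has the following parts.

- *Selectors and keys.* For $1\le j\le k$ and $x\in\mathbb F_2^h$, a selector $\alpha_{j,x}$ points to a key $\kappa_j$.
- *Butterflies.* For each $j$, there are nodes $(j,i,y,t)$ with $0\le i\le h$, $y\in\mathbb F_2^h$ and $t\in\mathbb F_2$. The selector $\alpha_{j,x}$ points to $(j,0,x,0)$. The node $(j,i-1,y,t)$ points to $(j,i,y',t+y_iy_i')$ whenever $y'$ agrees with $y$ outside coordinate $i$. The nodes with $i=h$ are the *outputs*. Thus, $\alpha_{j,x}$ reaches exactly the $g$ outputs $(j,h,y,\langle x,y\rangle)$. This is the standard sparse circuit for the Hadamard matrix; see [20].
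- *Coins.* For $1\le i<k$, nodes $\xi_i^+$ and $\xi_i^-$ each receive an edge of probability $1/2$ from $\kappa_1$.
- *Cells.* For an output $o$, let $I_o$ consist of $o$, the keys and the coins. For every nonempty $J\subseteq I_o$, there is a copy $D_{o,J}$ of the cell. Every node of $J$ points to every node of $D_{o,J}$.
- *Three nodes $z,a,b$.* The node $z$ points to $a$ and to $b$, each with probability $1-1/g$. The node $b$ points to $a$, and $a$ points to all coins and cell nodes. Each cell node $u$ points to $a$ with probability $1-e^{-(\lambda_u-\delta_u)}$, and to $b$ with probability $1-e^{-(\lambda_u+\delta_u)}$.
- *Leaves.* Each key points to $n_0+1$ private leaves, where $n_0$ is the number of nodes listed above.

Finally, every node other than $z,a,b$ points to $z$. Weights are zero outside the cells. We have $n\le m$ and $g\le m=O(g^{1+1/k})$. The total weight $\lambda_{\rm all}$ of all cells is $O(1)$.

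The problem instances differ only in $\delta$. Instance $0$ has $\delta=0$. The other $g^k$ instances are indexed by $\eta=(\eta_1,\ldots,\eta_k)\in(\mathbb F_2^h)^k$. Let $\epsilon^2=c_1g/m^\gamma$, where $c_1$ is a small constant. Identify each node with its activation bit, and put

$$\zeta_i=\xi_i^+-\xi_i^-\quad(i<k),\qquad\zeta_k=\zeta_1\cdots\zeta_{k-1}.$$

For $o=(j,h,y,t)$, expand

$$\kappa_1\cdots\kappa_k\cdot o\cdot\ln(1+\epsilon\zeta_j)=\sum_{\emptyset\ne J\subseteq I_o}a_{o,J}\mathrm{OR}_J,\qquad a_{o,J}=O(\epsilon).\tag{4}$$

In instance $\eta$, the cell $D_{o,J}$ carries the weights of Lemma 3 with $\omega=(-1)^{t+\langle\eta_j,y\rangle}a_{o,J}$. For small $c_1$, we have $|\delta_u|=O(\epsilon)\lambda_u\le\lambda_u/2$. The contributions of $t=0$ and $t=1$ cancel, so the total of $\delta$ is zero.

### Third Step: The Law of the Final Set

The node $z$ is always active. Call an outcome *type 0* if $a$ and $b$ are inactive, *type 1* if $a$ is active and $b$ is not, and *type 2* if both are active. Given $S$, each of types 1 and 2 determines the final set. These two sets differ only in $b$.

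Suppose that $a,b\notin S$, and let $R$ be the set reached without using edges into $a$ or $b$. Given the outcomes of all other edges, type 0 has probability $g^{-2}e^{-2\lambda(R)}$ in every instance. Type 1 occurs exactly when some edge from $R$ into $a$ is live and all edges into $b$ are dead. Hence,

$$P_\eta(1)=\big(1-g^{-1}\mathbb Ee^{-\lambda(R)+\delta(R)}\big)\,g^{-1}e^{-\lambda_{\rm all}} .$$

With $\Psi_\eta(S):=\mathbb E[e^{-\lambda(R)}(e^{\delta(R)}-1)]$, the spreads therefore satisfy

$$\sigma_\eta(S)-\sigma_0(S)=P_\eta(2)-P_0(2)=P_0(1)-P_\eta(1)=g^{-2}e^{-\lambda_{\rm all}}\Psi_\eta(S).\tag{5}$$

If $S$ contains $a$ or $b$, the law of the final set is the same in all instances. In this case, (5) holds with $\Psi_\eta(S):=0$.

Call $S$ *keyed* if it activates every key. Such a set contains $\kappa_j$ or one selector $\alpha_{j,x}$ for each $j$, and nothing else. Let $S_\eta=\{\alpha_{1,\eta_1},\ldots,\alpha_{k,\eta_k}\}$.

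*Lemma 4:* We have $\Psi_\eta(S_\eta)=\Theta(\epsilon^k)$. For every other keyed $S$, $\Psi_\eta(S)=0$. For every $S$ that is not keyed, $\Psi_\eta(S)=O(s^{-\ell})$.

*Proof:* Let $S$ not be keyed, with $a,b\notin S$, and condition on which coins lie in $R$. The cells $D_{o,J}$ for which $J$ meets $R$ lie entirely in $R$. By (4), their total $\delta$-weight is zero. The other cells evolve independently from their own seeds, and at most $k$ of them contain a seed. Each such cell contributes to $\mathbb Ee^{-\lambda(R)+\delta(R)}$ a factor in $[0,1]$. By Lemma 3, this factor is within $O(s^{-\ell})$ of its value in instance $0$. This proves the last claim.

Let $S$ be keyed, and put $I=\{j:\alpha_{j,\eta_j}\in S\}$. No cell contains a seed. Since $g^{-1}\sum_y(-1)^{\langle x+\eta_j,y\rangle}=\mathbf 1\{x=\eta_j\}$, (4) gives $e^{\delta(R)}=\prod_{j\in I}(1+\epsilon\zeta_j)$. Thus,

$$\Psi_\eta(S)=\sum_{\emptyset\ne I'\subseteq I}\epsilon^{|I'|}\,\mathbb E\Big[e^{-\lambda(R)}\prod_{j\in I'}\zeta_j\Big].$$

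The coins are independent and fair, and $\lambda(R)$ is a symmetric function of them. Let $I'\ne\{1,\ldots,k\}$. If $k\notin I'$, choose $i\in I'$. Otherwise, choose $i\notin I'$. Exchanging $\xi_i^+$ and $\xi_i^-$ negates the product, so the term vanishes. For $I'=\{1,\ldots,k\}$, the product is $\prod_{i<k}\zeta_i^2$, and the expectation lies between $2^{1-k}e^{-\lambda_{\rm all}}$ and $1$. ■

Given the coins, all keyed sets of selectors have the same $|R|$, the same $\lambda(R)$ and the same number of active butterfly nodes. Hence, they have the same spread in instance $0$. In a keyed set, replacing a key by one of its selectors raises the spread by at least one. A set that is not keyed has spread at most $(k-1)(n_0+1)+n_0$, whereas a keyed set has spread at least $k(n_0+1)$. By (5) and Lemma 4,

$$\sigma_\eta(S_\eta)-\sigma_\eta(S)=\Omega(g^{-2}\epsilon^k)\qquad\text{for all }S\ne S_\eta.\tag{6}$$

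### Fourth Step: The Information in One Epoch

*Lemma 5:* Condition on the past and on the learner's randomness. If the learner plays $S$ and makes $B$ purchases, then the feedback of that epoch satisfies

$$\mathrm{KL}(P_0\|P_\eta)=O\big(g^{-3}\Psi_\eta(S)^2+\epsilon^2g^{-1}\mathbb E_0B\big).$$

*Proof:* Write the divergence as a sum, over the possible feedbacks, of $D(x,y)=x\ln(x/y)-x+y$. This function is nonnegative and subadditive. We may therefore treat events separately, and bound the contribution of an event by revealing more information on it.

A Bernoulli variable with mean $1-e^{-\lambda}$ is a function of a Poisson$(\lambda)$ variable. Hence, the outcome of $(u,a)$ or $(u,b)$, for a cell node $u$, has divergence $O(\epsilon^2\lambda_u)=O(\epsilon^2/g)$. The outcomes of all edges together have divergence $O(\epsilon^2)$.

Type 0 contributes nothing. Its probability given the edges that do not enter $a$ or $b$ is the same in all instances, and all purchasable edges into $a$ or $b$ are then dead.

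Consider a possible type $i\in\{1,2\}$. Its probability is $\Omega(1/g)$ in every instance. If the learner buys nothing upon seeing it, then $D(x,y)\le(x-y)^2/y$ and (5) bound its contribution by $O(g^{-3}\Psi_\eta(S)^2)$.

Suppose instead that the learner buys at least one outcome upon seeing type $i$. Let $\mathcal E_2$ be the event that $(z,b)$ is live. Let $\mathcal E_1$ be the event that $(z,a)$ is live and all edges into $b$ are dead. The event $\mathcal E_i$ implies type $i$ and has the same probability in all instances. Given $\mathcal E_i$, the unspecified edges are independent with their original laws. By the chain rule, $\mathcal E_i$ contributes $O(\epsilon^2g^{-1}\mathbb E_0B)$.

On the rest of type 2, the edge $(z,b)$ is dead. Revealing all edges bounds this contribution by $O(\epsilon^2/g)$, while $\mathbb E_0B\ge P_0(\mathcal E_2)\ge1/2$. On the rest of type 1, both $(z,a)$ and $(z,b)$ are dead. The contribution is then $O(\epsilon^2/g^2)$, while $\mathbb E_0B\ge P_0(\mathcal E_1)=\Omega(1/g)$. In both cases it is $O(\epsilon^2g^{-1}\mathbb E_0B)$. ■

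### Fifth Step: Pinsker's Inequality

Sum Lemma 5 over the epochs and average over $\eta$. A seed set equals $S_\eta$ for at most one $\eta$. By Lemma 4, the average divergence between the laws of the entire history is

$$O\big(g^{-3}T(\epsilon^{2k}g^{-k}+s^{-2\ell})+\epsilon^2m^\gamma/g\big)=O(g^{-3}+c_1).$$

Here we used $T\le m^{\gamma k}=O(s^\ell)$. For small $c_1$ and large $g$, this is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Consequently, in some instance $\eta$, the learner plays $S_\eta$ at most $(g^{-k}+1/4)T\le T/2$ times in expectation. By (6), its regret is

$$\Omega(g^{-2}\epsilon^kT)=\Omega(g^{-2}g^{k/2}\sqrt T)=\Omega\big(m^{-5/2}\,T^{\frac12+\frac1{2\gamma}}\big),$$

because $g\le m$, $g^k=\Omega(m^{k-1})$ and $m^k\ge T^{1/\gamma}$. The theorem follows for large $g$. ■

## Appendix D: Proof of Theorem 4

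We need a decoupling inequality, whose first term is the one used for linear bandits in [14].

*Lemma 6:* Let $D$ be a random function on $\mathcal M$, jointly distributed with an action $S^*$. Let $S$ have the law of $S^*$ and be independent of $D$. Suppose that $D-\sum_Jw_J\varphi_J$ lies in a fixed space of dimension at most $\Gamma$, where the functions $\varphi_J$ are fixed and $|w_J|\le b_J$. Then

$$\mathbb ED(S^*)\le\sqrt{\Gamma\,\mathbb ED(S)^2}+\sum_Jb_J\|\varphi_J\|_\infty .$$

*Proof:* Work in $L^2$ of the law of $S^*$. Let $\Pi$ be the orthogonal projection onto the given space, and $(e_i)$ an orthonormal basis of that space. By Cauchy–Schwarz, $\mathbb E\sum_i\langle D,e_i\rangle e_i(S^*)\le\sqrt{\Gamma\,\mathbb E\|D\|_2^2}$. The remainder is $\sum_Jw_J(I-\Pi)\varphi_J$, and $\|(I-\Pi)\varphi_J\|_1\le\|\varphi_J\|_2\le\|\varphi_J\|_\infty$. ■

### First Step: The Purchases

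Set

$$\epsilon=(2m)^{-1-2\theta/d},\qquad q=\lceil\sqrt d(2L/\epsilon)^{1/\theta}\rceil,\qquad M=\lceil2\epsilon^{-2}\ln(2mK)\rceil .$$

Divide the context set into $q^d$ equal cubes. On each cube, every $p_e^x$ varies by at most $\epsilon/2$. During its first $mM$ visits to a cube $Q$, the learner buys $M$ outcomes of each edge, with means $\tilde p$. It makes at most $N=q^dmM$ purchases, which is of the stated order. These epochs add at most $(c+n)N$ to the regret.

Let $I_Q$ indicate that $\|p^x-\tilde p\|_\infty\le\epsilon$ for all $x\in Q$. Put $I_Q=1$ if the purchases in $Q$ are never completed. By Hoeffding's inequality, $\Pr(I_Q=0)\le1/K$.

If $T\le q^{2\theta+d}$, then $T=O(N)$ and we are done. Otherwise, let $h\ge1$ be least with $q2^h\ge T^{1/(2\theta+d)}$. For $\ell\le h$, divide each cube into $2^{\ell d}$ equal subcubes of *level* $\ell$.

### Second Step: Reduction to a Bayesian Problem

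Consider learners that follow this purchase schedule and use only the purchased outcomes, the values $Y_t$, and the level-$h$ subcubes of the contexts. There are finitely many deterministic learners of this kind. By the minimax theorem, it suffices to achieve the bound on average over each finitely supported prior on Hölder functions and context sequences.

Fix such a prior. Let $\mathcal H_t$ be the learner's information before it acts in epoch $t$. Put $p_t=p^{x_t}$, and let $S_t^*$ be an optimal action for $p_t$. Outside the purchase epochs, draw $S_t$ from the conditional law of $S_t^*$ given $\mathcal H_t$.

Fix a cube $Q$. Let $\mathcal T$ be the set of its non-purchase epochs, and $T_Q=\mathbb E|\mathcal T|$. Put $Z_0=I_Q$. Let $Z_\ell$ consist of $Z_{\ell-1}$ and the vectors $p^x$ at the centers of the level-$\ell$ subcubes of $Q$, rounded down to multiples of $\epsilon2^{-\ell\theta}/2$.

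Each rounded coordinate has $O(1/\epsilon)$ possible values at level one. At later levels, it has $O(1)$ possible values given the previous level. Thus, the number $n_\ell$ of values of $Z_\ell$ satisfies $\ln n_\ell=O(m2^{\ell d}\log m)$. For $t\in\mathcal T$, the pair $(\mathcal H_t,Z_\ell)$ confines $p_t$ to a box of side $2\epsilon2^{-\ell\theta}$, provided that $\ell\ge1$ or $I_Q=1$.

Define $\mu_{-1}(S)=\mathbb E[f_S(p_t)\mid\mathcal H_t]$ and $\mu_\ell(S)=\mathbb E[f_S(p_t)\mid\mathcal H_t,Z_\ell]$. At $S=S_t$, these are the conditional means of $Y_t$ without and with $Z_\ell$. Pinsker's inequality and the chain rule for mutual information give

$$\mathbb E\sum_{t\in\mathcal T}(\mu_\ell-\mu_{-1})(S_t)^2\le\tfrac12\ln n_\ell .\tag{7}$$

By orthogonality of martingale increments, (7) also holds with $\mu_{\ell-1}$ in place of $\mu_{-1}$. The same argument under the conditioning $I_Q=0$ gives

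$$\mathbb E\sum_{t\in\mathcal T}(1-I_Q)(\mu_h-\mu_0)(S_t)^2\le\frac{\ln n_h}{2K}.\tag{8}$$

### Third Step: Summation Over the Levels

Given $\mathcal H_t$, the expected normalized regret of epoch $t\in\mathcal T$ is the mean of $f_{S_t^*}(p_t)-\mu_{-1}(S_t^*)$. We decompose

$$f(p_t)-\mu_{-1}=(f(p_t)-\mu_h)+(\mu_0-\mu_{-1})+(1-I_Q)(\mu_h-\mu_0)+\sum_{\ell=1}^hI_Q(\mu_\ell-\mu_{\ell-1}).$$

The first term is at most $2m\epsilon2^{-h\theta}$, since $|\partial_ef_S|\le1$. To each other term, we apply Lemma 6 conditionally on $\mathcal H_t$, and then Cauchy–Schwarz over $t\in\mathcal T$.

The second term takes at most two values and has mean zero, so we may take $\Gamma=1$. For the third term, take $\Gamma=K$ and use (8). Together, they contribute $O(\sqrt{T_Q\ln n_h})$.

For the $\ell$th term of the sum, expand $f_S$ around $\tilde p$. The term equals $\sum_Jw_J\varphi_J$, where $\varphi_J(S)=\partial_Jf_S(\tilde p)$ satisfies $|\varphi_J|\le2^{|J|}$. When $I_Q=1$, the coefficient $w_J$ is a difference of two averages of $(p_t-\tilde p)^J$. Both are taken over points within $\epsilon$ of $\tilde p$ that lie in one box of side $2\epsilon2^{-(\ell-1)\theta}$. Hence,

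$$|w_J|\le4|J|\epsilon^{|J|}2^{-\ell\theta}.$$

Let $r\ge0$ be the least integer with $(2m)^r\ge2^{2d(h-\ell)/3}$. The functions $\varphi_J$ with $|J|\le r$ span a space of dimension at most $(2m)^r\le2m\,2^{2d(h-\ell)/3}$. The remaining terms in Lemma 6 total at most

$$4\cdot2^{-\ell\theta}\sum_{j>r}\frac{(2m\epsilon)^j}{(j-1)!}=O\big(2^{-\ell\theta}(2m\epsilon)^{r+1}\big)=O\big(m\epsilon2^{-h\theta}2^{-\theta(h-\ell)/3}\big).$$

By (7), level $\ell$ therefore contributes

$$O\Big(m\sqrt{T_Q2^{hd}\log m}\;2^{-d(h-\ell)/6}+T_Qm\epsilon2^{-h\theta}2^{-\theta(h-\ell)/3}\Big).$$

Both terms sum geometrically over $\ell$. Finally, sum over the $q^d$ cubes, using $\sum_QT_Q\le T$ and $\epsilon=O(q^{-\theta})$. The normalized regret outside the purchase epochs is

$$O\Big(m\sqrt{T(q2^h)^d\log m}+mT(q2^h)^{-\theta}\Big)=O\Big(m\sqrt{\log m}\;T^{\frac{\theta+d}{2\theta+d}}\Big).$$

Multiplying by $n$ proves the theorem. ■

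## References

[1] A. Ö. Sarıtaç, A. Karakurt, and C. Tekin, "Online contextual influence maximization with costly observations," *IEEE Trans. Signal Inf. Process. Netw.*, 2019, doi:10.1109/TSIPN.2018.2866334.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. KDD*, 2003.

[3] W. Chen, Y. Wang, Y. Yuan, and Q. Wang, "Combinatorial multi-armed bandit and its extension to probabilistically triggered arms," *J. Mach. Learn. Res.*, vol. 17, 2016.

[4] Q. Wang and W. Chen, "Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications," in *Proc. NeurIPS*, 2017.

[5] Z. Wen, B. Kveton, M. Valko, and S. Vaswani, "Online influence maximization under independent cascade model with semi-bandit feedback," in *Proc. NeurIPS*, 2017.

[6] S. Vaswani, L. V. S. Lakshmanan, and M. Schmidt, "Influence maximization with bandits," arXiv:1503.00024.

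[7] Z. Zhang, W. Chen, X. Sun, and J. Zhang, "Online influence maximization under the independent cascade model with node-level feedback," arXiv:2109.06077.

[8] K. Amin, H. Heidari, and M. Kearns, "Learning from contagion (without timestamps)," in *Proc. ICML*, 2014.

[9] D. Eckles, H. Esfandiari, E. Mossel, and M. A. Rahimian, "Seeding with costly network information," arXiv:1905.04325.

[10] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori, "Prediction with limited advice and multiarmed bandits with paid observations," in *Proc. ICML*, 2014.

[11] X. Chen, Y. Han, and Y. Wang, "Adversarial combinatorial bandits with general non-linear reward functions," in *Proc. ICML*, 2021.

[12] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," in *Proc. ICML*, 2020.

[13] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013.

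[14] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, vol. 17, 2016.

[15] S. Dong and B. Van Roy, "An information-theoretic analysis for Thompson sampling with many actions," in *Proc. NeurIPS*, 2018.

[16] A. Gouverneur, B. Rodríguez-Gálvez, T. J. Oechtering, and M. Skoglund, "Chained information-theoretic bounds and tight regret rate for linear bandit problems," arXiv:2403.03361.

[17] S. Bubeck, O. Dekel, T. Koren, and Y. Peres, "Bandit convex optimization: $\sqrt T$ regret in one dimension," in *Proc. COLT*, 2015.

[18] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. COLT*, 2009.

[19] V. Perchet and P. Rigollet, "The multi-armed bandit problem with covariates," *Ann. Statist.*, vol. 41, 2013.

[20] S. Jukna and I. Sergeev, "Complexity of linear Boolean operators," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2013.
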